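\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathbf{U}}
\allowdisplaybreaks

\begin{document}

\title{The Minimal Communication Cost of Learning\\ Without a Shared Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client has trained a model and must describe it to a server in a limited number of bits. The best codebook for this task depends on the distribution of the inputs. Neither device knows this distribution. They have common randomness, and each holds an unlabeled sample that the other never sees. We show that this causes no loss of rate for any model definable in an o-minimal structure, which covers the standard neural architectures with arbitrary real weights. At every rate, one scheme with a distribution-free sample size comes within any prescribed $\epsilon$ of the optimal distortion for a known distribution. In particular, such a classifier of VC dimension $d$ can be conveyed with $d\log_2(1/\epsilon)+O(d)$ bits, whereas with a fixed prior the cost is infinite already for one threshold. For an arbitrary model we prove that either there is no rate loss or the cost is infinite. We also establish two limits. For ReLU networks the server's sample must be exponential in the depth, however long the message is. For a certain class of VC dimension two, no finite sample and no finite message do better than guessing.
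\end{abstract}

\section{Introduction}
In distributed learning, a model is trained on one device and used on another, and its transmission is often the bottleneck. The receiver only needs a model that predicts like the trained one on typical inputs. Which models predict alike is decided by the input distribution, so a good source codebook depends on that distribution. Earlier work provides the devices with a codebook in one of two ways.

\textit{Codebooks from a fixed prior:} The devices draw the codewords from a prior agreed on in advance \cite{havasi,theis}. Sefidgaran, Zaidi and Krasnowski \cite{szk} analyze such schemes for losses that are Lipschitz in the weights. They bound the generalization error and the communication cost through one Kullback--Leibler divergence from the prior. The prior is taken as given, and there is no converse. For a linear unit with Gaussian weights, a suitable fixed codebook loses at most $0.11$ bit per weight \cite{hop}. For classifiers the loss can be infinite, since no finite number of bits suffices even for thresholds on the line \cite{fx}.

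\textit{Codebooks from shared data:} If both devices know the input distribution, a classifier from a class of VC dimension $d$ can be described to accuracy $\epsilon$ with $O(d\log(1/\epsilon))$ bits \cite{haussler,knr,bmnsy}. A common sample of inputs can take the place of the distribution, as it does in related problems \cite{raginsky,abm,hu}. But a common sample is real-valued data that must itself be sent. The devices might instead try to compute the same codewords from different samples. This is the requirement of replicable learning \cite{ilps}, and it cannot be met for thresholds on the line \cite{ablmm,stable}.

In this paper the devices share no prior and no data. The server has what it would normally have at inference time, namely unlabeled inputs of its own. This is a source coding problem with side information at the decoder, in the spirit of Wyner and Ziv \cite{wz}, in which the side information concerns the distortion measure. It differs from compression with uncertain priors \cite{jkks}, where the two priors agree up to a multiplicative factor, because our two empirical distributions typically have disjoint supports. It also differs from communication with contextual uncertainty \cite{gkks}, where the function is uncertain and the distribution is known. To our knowledge, it was not known whether the cost in this setting is finite for neural networks, or for VC classes in general.

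\textbf{Contributions.} We determine the minimal communication cost for all \emph{tame} models, a family that contains the usual neural networks. It is the same as if both devices knew the input distribution (Theorem~\ref{th:tame}). No assumption is made on the distribution, on the size of the weights, or on continuity in the weights. For general models we prove a dichotomy between no rate loss and infinite cost (Theorem~\ref{th:dichotomy}). Finally, we show that the sample size cannot be polynomial in the size of a network, and that tameness cannot be replaced by finite VC dimension (Theorem~\ref{th:limits}).

\section{Problem setup}\label{sec:setup}
We write $[n]=\{1,\ldots,n\}$. Logarithms are natural unless a base is shown. All sets and maps are Borel.

\textbf{Data.} An example $Z=(X,Y)$ has an unknown distribution $\mu$. The input $X$ lies in a subset $\X$ of a Euclidean space and has marginal $\nu$. The client holds a training set $S\sim\mu^{\otimes n}$ and an unlabeled sample $T_c\sim\nu^{\otimes m}$. The server holds an unlabeled sample $T_s\sim\nu^{\otimes m}$. Both see an infinite sequence $\U$ of i.i.d.\ uniform variables. These four objects are independent.

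\textbf{Model and learning algorithm.} A model is a map $f$ from $\X\times\W$, with $\W\subseteq\R^p$, to a bounded subset of a Euclidean space. Its value $f(x,w)$ is a prediction, such as a label or a vector of class probabilities. An arbitrary, possibly stochastic, algorithm $\mathcal A$ produces $W=\mathcal A(S)\in\W$, independently of $(T_c,T_s,\U)$.

\textbf{Loss function and risks.} The loss $\ell((x,y),w)\in[0,1]$ is a function of $f(x,w)$ and $y$. We assume that it is $\kappa$-Lipschitz in the prediction, for the maximum norm. This is automatic when there are finitely many predictions. The population risk is $\mathcal L(w)=\E[\ell(Z,w)]$, and $\gen(S,w)$ is $\mathcal L(w)$ minus the average loss on $S$. We compare hypotheses through the pseudometric
\begin{equation*}
\rho_\nu(w,w')\coloneqq\E_{X\sim\nu}\sup_y\big|\ell((X,y),w)-\ell((X,y),w')\big|.
\end{equation*}
It satisfies $|\mathcal L(w)-\mathcal L(w')|\le\rho_\nu(w,w')\le1$. A \emph{binary classifier} is a model with values in $\{\pm1\}$ and the zero-one loss. In that case $\rho_\nu$ is the probability of disagreement.

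\textbf{Source coding.} An $(N,m)$-\emph{scheme} consists of an encoder and a decoder,
\begin{equation*}
K=\mathcal E(W,T_c,\U)\in[N],\qquad \hat W=\mathcal D(K,T_s,\U)\in\W.
\end{equation*}
Neither may depend on $\mu$ or on $\mathcal A$. In particular, as in \cite{szk}, the encoder does not know $P_{W|S}$. The \emph{distortion} of the scheme at $(\nu,w)$ is $\E[\rho_\nu(w,\hat W)]$ when the encoder is given $W=w$.

Our benchmark is the best distortion for a known $\nu$,
\begin{equation}\label{eq:oracle}
D_\nu(N)\coloneqq\inf_{\Gamma}\ \sup_{w\in\W}\ \E_{\Gamma}\Big[\min_{j\in[N]}\rho_\nu(w,\tilde W_j)\Big].
\end{equation}
Here $\Gamma$ ranges over all distributions of a codebook $(\tilde W_1,\ldots,\tilde W_N)\in\W^N$.

\textbf{Tame models.} Consider a collection of subsets of the spaces $\R,\R^2,\ldots$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. It is an \emph{o-minimal structure} if each of its subsets of $\R$ is a finite union of points and intervals \cite{vdd}. Its members, and the maps whose graphs are members, are called \emph{definable}. A model is \emph{tame} if $f$ is definable in some o-minimal structure.

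There is an o-minimal structure in which both the exponential and the Gaussian distribution function are definable \cite{wilkie,speissegger}. Hence every fixed architecture with bounded output that is built from arithmetic, comparisons, ReLU, sigmoid, GELU, softmax, pooling, normalization and attention is tame.

\section{Performance with unshared data}
The devices cannot agree on a list of good models. We let them agree on a list of procedures, each of which turns unlabeled data into a model. An \emph{$\eta$-dictionary} is a finite list of maps $\Phi_1,\ldots,\Phi_L\colon\X^k\to\W$, possibly depending on $\U$, such that for all $\nu$ and $w$,
\begin{equation}\label{eq:dictionary}
\E_{\U}\Big[\min_{j\in[L]}\E_{T\sim\nu^{\otimes k}}\,\rho_\nu\big(w,\Phi_j(T)\big)\Big]\le\eta.
\end{equation}
The index $j$ is chosen before $T$ is drawn, so the same index must work for most samples. For thresholds, one such procedure is ``cut at the median of your sample.'' We show that every tame model has dictionaries, and that they can be pruned to the optimal size.

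\begin{theorem}\label{th:tame}
Let $f$ be tame and $\epsilon\in(0,1)$. There is an integer $m$, depending only on $f$, $\kappa$ and $\epsilon$, such that for every $N$ some $(N,m)$-scheme has the following properties for all $\mu$, $n$ and $\mathcal A$.

\textbf{i. [Population risk]} The distortion at every $(\nu,w)$ is at most $D_\nu(N)+\epsilon$. Consequently,
\begin{equation*}
\E[\mathcal L(\hat W)]\le\E[\mathcal L(W)]+D_\nu(N)+\epsilon.
\end{equation*}

\textbf{ii. [Generalization error]} With probability at least $1-\delta$, whichever message is sent,
\begin{equation*}
|\gen(S,\hat W)|\le\sqrt{\log(2N/\delta)/(2n)}.
\end{equation*}

\textbf{iii. [Communication rate]} The scheme sends $\lceil\log_2N\rceil$ bits. No scheme with $N$ messages, even one designed for $\nu$, has worst-case distortion over $w$ below $D_\nu(N)$. For a binary classifier of VC dimension $d$, we have $D_\nu(N)\le\epsilon$ for all $\nu$ whenever $N\ge e(d+1)(2e/\epsilon)^d$.
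\end{theorem}

Section~\ref{pr:tame} contains the proof. The new content is part i, and the other parts follow from standard facts. Several comments are in order.

First, for binary classifiers the theorem gives the optimal trade-off between communication and excess risk. If $Y=f(X,w)$, then $\mathcal L(\hat W)=\rho_\nu(w,\hat W)$. Thus the worst-case excess risk at marginal $\nu$ is at least $D_\nu(N)$, even if the client knows $\mu$. Empirical risk minimization followed by our scheme has expected excess risk at most $D_\nu(N)+\epsilon+O(\sqrt{d/n})$.

Second, the codebooks of \cite{havasi,theis,szk} compete in \eqref{eq:oracle}, even when their prior is tuned to $\nu$. With the same number of possible messages, their worst-case distortion is therefore at most $\epsilon$ below ours. Moreover, Theorem~\ref{th:tame} covers losses such as the zero-one loss, which are not Lipschitz in the weights.

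Third, our dictionaries for tame models do not use $\U$. Common randomness serves only to lower the cost from a finite value to the optimal one.

Finally, the result is information-theoretic. We give no explicit bound on $m$ for a general tame model, and the scheme is not computationally efficient. Theorem~\ref{th:limits} shows that $m$ cannot be polynomial in the size of the model.

The pruning step does not use tameness, and it gives a dichotomy for all models.

\begin{theorem}\label{th:dichotomy}
For any model and loss as in Section~\ref{sec:setup}, exactly one of the following holds.

\textbf{i. [No rate loss]} For every $\epsilon>0$ there is $m$ such that, for every $N$, some $(N,m)$-scheme has distortion at most $D_\nu(N)+\epsilon$ at every $(\nu,w)$. Moreover, $\sup_\nu D_\nu(N)\to0$ as $N\to\infty$.

\textbf{ii. [Infinite cost]} There is $\eta>0$ such that every scheme, whatever $N$ and $m$, has distortion above $\eta$ at some $(\nu,w)$.

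The first case holds if and only if an $\eta$-dictionary exists for every $\eta>0$.
\end{theorem}

The proof is in Section~\ref{pr:dichotomy}.

\section{Limits of unshared data}
Our lower bounds hold even if the client is told $(\nu,w)$ and the server may output any classifier. For a binary classifier $f$, define $\err(N,m)$ as
\begin{equation*}
\inf_{\phi}\sup_{\nu,w}\E_{\U}\Big[\min_{j\in[N]}\Prob_{X,T_s}\big(\phi_j(X,T_s)\ne f(X,w)\big)\Big].
\end{equation*}
The infimum is over maps $\phi_1,\ldots,\phi_N\colon\X^{m+1}\to\{\pm1\}$ that may depend on $\U$, and $X\sim\nu$ is a fresh input. This quantity is at most the worst-case distortion of any $(N,m)$-scheme. A lower bound for all $N$ also covers interactive protocols of bounded length. Indeed, the client can send its whole strategy, which is one of finitely many tables.

\begin{theorem}\label{th:limits}
The following bounds hold for all $N\ge1$ and $m\ge0$.

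\textbf{i. [Deep networks]} Let $f$ be the sign of a ReLU network with two inputs and $R$ hidden layers of two units each. Then
\begin{equation*}
\err(N,m)\ge\frac12-\frac{m+1}{2(2^R-1)}.
\end{equation*}

\textbf{ii. [VC classes]} There is a single countable class of VC dimension two, on a countable domain, for which
\begin{equation*}
\err(N,m)\ge\frac12.
\end{equation*}
\end{theorem}

We prove this in Section~\ref{pr:limits}. It should be compared with the case of a \emph{common} unlabeled sample. There, $O(d\epsilon^{-1}\log(1/\epsilon))$ inputs and $O(d\log(1/\epsilon))$ bits suffice, because the client can send the labeling that its model induces on the sample. The networks in part i have $d=O(R^2)$ \cite{gj}. So unshared data achieve the same rate as shared data for these networks, but exponentially more data are needed. In part ii, no amount of unshared data is of any use. We do not know whether polynomially many inputs suffice for halfspaces.

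Part ii also shows that the link between generalization and communication found in \cite{szk} depends on the prior being shared. From its own sample, the server can build a list of $O(m^2)$ classifiers that is likely to contain an accurate one. That classifier has divergence $O(\log m)$ from the uniform prior on the list, which certifies generalization. Yet no message of bounded length can point to it.

Dimension two is the smallest possible for countable classes. In dimension one, for a fixed $w_0$, the sets $\{w:f(x,w)\ne f(x,w_0)\}$ are pairwise nested or disjoint. Thus $\W$ can be placed on the real line so that they are all intervals of $\W$. The case $p=1$ in the proof of Lemma~\ref{lem:name} below then gives dictionaries, with the minimization taken over $\W$.

\section{Proof of Theorem~\ref{th:tame}}\label{pr:tame}
We use three facts about an o-minimal structure \cite[Chs.~1, 3, 6]{vdd}.
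\begin{itemize}
\item A set or map given by a first-order formula in definable sets is definable, and definable maps are Borel.
\item In a definable family of subsets of $\R$, the number of boundary points is uniformly bounded.
\item For a definable family of nonempty sets, there is a definable map that selects a point from each set.
\end{itemize}
The main step is the following lemma. The auxiliary parameter $s$ is needed for the induction.

\begin{lemma}\label{lem:name}
Let $g$ be a definable map on $\X\times\R^a\times\R^p$ with finitely many values, and let $\eta>0$. There are $k$, $L$ and definable maps $\Phi_1,\ldots,\Phi_L\colon\X^k\times\R^a\to\R^p$ such that, for all $\nu$, $s\in\R^a$ and $w\in\R^p$,
\begin{equation*}
\min_{j\in[L]}\Prob\big(g(X,s,w)\ne g(X,s,\Phi_j(T,s))\big)\le\eta,
\end{equation*}
where $(X,T)\sim\nu^{\otimes(k+1)}$.
\end{lemma}

\begin{IEEEproof}
\textbf{The case $p=1$.} We describe the parameter by its rank among the breakpoints created by the data. Let $B(x,s)$ be the set of points at which $g(x,s,\cdot)$ is not locally constant. These are boundary points of level sets, so $|B(x,s)|\le A$ for a constant $A\ge1$. Put
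\begin{equation*}
c(x,s,t)\coloneqq\sum_{b\in B(x,s)}\big(\mathbf 1\{b<t\}+\mathbf 1\{b\le t\}\big).
\end{equation*}
This function is definable, since the sum has boundedly many terms. It is nondecreasing in $t$ and takes values in $\{0,\ldots,2A\}$.

If $t<t'$ and $g(x,s,t)\ne g(x,s,t')$, then $B(x,s)$ meets $[t,t']$. In that case $c(x,s,t')\ge c(x,s,t)+1$. Hence $\psi(t)\coloneqq\E[c(X,s,t)]$ satisfies
\begin{equation}\label{eq:psi}
\Prob\big(g(X,s,t)\ne g(X,s,t')\big)\le|\psi(t)-\psi(t')|.
\end{equation}

Let $\hat\psi(t)$ be the average of $c(x,s,t)$ over the $k$ points $x$ of $T$, and let $\Delta\coloneqq\sup_t|\hat\psi(t)-\psi(t)|$. Consider the $i$th smallest point of $B(X,s)$ for $i\in[A]$, with value $+\infty$ if it does not exist. Then $\hat\psi$ is the sum of the empirical distribution functions of these $A$ variables and of their left limits. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, the uniform error of each term exceeds $u$ with probability at most $2e^{-2ku^2}$. Integrating gives $\E[\Delta]\le3A/\sqrt k$. Take $k\ge(12A/\eta)^2$, so that $\E[\Delta]\le\eta/4$.

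For $j=0,\ldots,\lceil8A/\eta\rceil$, let $\Phi_j(T,s)$ be a definably selected minimizer of $t\mapsto|\hat\psi(t)-j\eta/4|$. A minimizer exists because $\hat\psi$ takes finitely many values. Given $(\nu,s,w)$, choose $j$ with $|\psi(w)-j\eta/4|\le\eta/4$. The minimum is then at most $\Delta+\eta/4$, and so
\begin{equation*}
|\psi(\Phi_j(T,s))-\psi(w)|\le2\Delta+\eta/2.
\end{equation*}
Taking expectations and using \eqref{eq:psi} proves this case.

\textbf{The induction step.} Write $w=(t,v)$ with $t\in\R$ and $v\in\R^{p-1}$. Apply the induction hypothesis to $v$, with auxiliary parameter $(s,t)$ and accuracy $\eta/2$. We obtain definable maps $\Phi_j(T,s,t)\in\R^{p-1}$, where $T\in\X^k$.

We now regard $\Phi_j$ as part of the model and its sample as part of the input. That is, define
\begin{equation*}
g_j\big((x,T),s,t\big)\coloneqq g\big(x,s,(t,\Phi_j(T,s,t))\big).
\end{equation*}
This map is definable, has finitely many values, and has one real parameter $t$. Apply the case $p=1$ to $g_j$, with input space $\X^{k+1}$ and accuracy $\eta/2$. We obtain finitely many definable maps $\Psi_{j,i}(T',s)\in\R$. Here $T'$ consists of blocks of $k+1$ inputs, and by padding we may use the same number of blocks for all $j$. The required maps, indexed by $(j,i)$, are
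\begin{equation*}
(T,T',s)\mapsto\big(t',\Phi_j(T,s,t')\big),\qquad t'=\Psi_{j,i}(T',s).
\end{equation*}

To verify this, fix $(\nu,s,t,v)$. Choose $j$ such that
\begin{equation*}
\Prob\big(g(X,s,(t,v))\ne g_j((X,T),s,t)\big)\le\eta/2.
\end{equation*}
The pair $(X,T)$ and the blocks of $T'$ are i.i.d.\ with law $\nu^{\otimes(k+1)}$. The case $p=1$ holds for every input distribution, and in particular for this one. So for some $i$,
\begin{equation*}
\Prob\big(g_j((X,T),s,t)\ne g_j((X,T),s,t')\big)\le\eta/2.
\end{equation*}
A union bound completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:tame}]
\textbf{Part i.} Let $\pi\colon\R^p\to\W$ be the identity on $\W$ and constant elsewhere. Apply Lemma~\ref{lem:name}, with no auxiliary parameter, to $g(x,w)=\lfloor f(x,\pi(w))/\eta\rfloor$, where the floor is taken coordinatewise. Since $f$ is bounded, $g$ has finitely many values and is definable. When two values of $g$ agree, the corresponding losses differ by at most $\kappa\eta$. Hence the maps $\pi\circ\Phi_j$ form a $(1+\kappa)\eta$-dictionary.

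As $\eta$ is arbitrary, the first case of Theorem~\ref{th:dichotomy} holds. In its proof, $m$ depends only on $\epsilon$ and on the parameters $k$ and $L$ of the dictionaries. The risk bound follows by conditioning on $W$.

\textbf{Part ii.} Given $(T_s,\U)$, the $N$ hypotheses $\mathcal D(j,T_s,\U)$ are fixed and $S$ has law $\mu^{\otimes n}$. Apply Hoeffding's inequality and a union bound.

\textbf{Part iii.} In any scheme, $\hat W$ belongs to the random codebook $(\mathcal D(j,T_s,\U))_{j\in[N]}$, whose law does not depend on $w$. This gives the converse. By Haussler's theorem \cite{haussler}, an $\epsilon$-separated subset of a class of VC dimension $d$ has at most $e(d+1)(2e/\epsilon)^d$ elements under any $\nu$. A maximal such subset is an $\epsilon$-cover.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:dichotomy}}\label{pr:dichotomy}
\begin{IEEEproof}
Case i clearly excludes case ii. If case ii fails, then for every $\eta$ some scheme has distortion at most $\eta$ everywhere. Given $\U$, its message is independent of $T_s$. So the maps $\mathcal D(j,\cdot,\U)$ form an $\eta$-dictionary. It remains to derive case i from the existence of dictionaries.

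An $\eta$-dictionary of size $L$ gives $D_\nu(L)\le\eta$, through the codebook $(\Phi_j(T))_j$. Thus $\sup_\nu D_\nu(N)\to0$. It also suffices to find $m$ for each fixed $N$. Indeed, let $L_0$ be the size of an $(\epsilon/2)$-dictionary. A scheme for $L_0$ messages and accuracy $\epsilon/2$ has distortion at most $\epsilon$, so it serves for all $N\ge L_0$. Only finitely many values of $N$ remain.

Fix $N$ and $\epsilon<1$, and put $\eta=\epsilon/16$. Concatenate $\lceil\log_2(N/\eta^2)\rceil$ independent copies of an $(\eta/2)$-dictionary, and call the result $\Phi_1,\ldots,\Phi_L$. For independent $T,T'\sim\nu^{\otimes k}$, and with the dictionary held fixed, put
\begin{align*}
a_j(w)&\coloneqq\E\,\rho_\nu(w,\Phi_j(T)),\\
r_{ij}&\coloneqq\E\,\rho_\nu(\Phi_i(T),\Phi_j(T')).
\end{align*}
The triangle inequality gives, for every $w$,
\begin{equation}\label{eq:triangle}
r_{ij}\le a_i(w)+a_j(w),\qquad a_j(w)\le a_i(w)+r_{ij}.
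\end{equation}
Call $i$ a \emph{name} of $w$ if $a_i(w)\le\eta$. By Markov's inequality, each copy fails to contain a name of $w$ with probability at most $1/2$. So each fixed $w$ has no name with probability at most $\eta^2/N$.

\textbf{The scheme.} Let $J=\lceil\eta^{-2}\log(2L)\rceil$. A \emph{plan} $\mathbf C=(C_1,\ldots,C_J)$ is a list of nonempty subsets of $[L]$, each of size at most $N$. There are at most $2^{JL}$ plans. The value of a plan is
\begin{equation*}
v(\mathbf C)\coloneqq\max_{i\in[L]}\Big\{\frac1J\sum_{u\in[J]}\min_{j\in C_u}r_{ij}-r_{ii}\Big\}.
\end{equation*}
Subtracting $r_{ii}$ discounts the procedures whose output varies greatly with the sample. Set $\beta=JL/\eta$ and $\tau=\eta/(4\beta)$.
\begin{enumerate}
\item Each device estimates all $r_{ij}$ to within $\tau$, with failure probability at most $\eta$. The client also estimates all $a_j(W)$ to within $\eta$, with failure probability at most $\eta$.
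\item The common randomness supplies i.i.d.\ standard Gumbel variables $G_{\mathbf C}$ and a uniform $u\in[J]$. Each device computes its own estimate $\hat v$ of $v$ and selects the plan that maximizes $G_{\mathbf C}-\beta\hat v(\mathbf C)$.
\item The client finds the element of its set $C_u$ with the least estimated $a_j(W)$, and sends the rank of this element in $C_u$. The server takes the element $j$ of that rank in its own set $C_u$, or any element if there is none. It outputs $\Phi_j(T)$, where $T$ consists of $k$ inputs it has not used so far.
\end{enumerate}
Each quantity in step 1 is the mean of a $[0,1]$-valued function of at most $2k+1$ inputs. By Hoeffding's inequality, $m=O(k\tau^{-2}\log(L/\eta))$ suffices for every $\nu$. Step 2 is the exponential mechanism \cite{mt} with correlated sampling, a standard tool in replicable learning \cite{stable}.

\textbf{A good plan exists.} Fix $(\nu,w)$ and write $D=D_\nu(N)$. Let $\Gamma$ attain \eqref{eq:oracle} up to $\eta$. Consider the $\Gamma$-probability that some codeword has no name. Its mean over the dictionary is at most $\eta^2$. So, outside an event of probability $2\eta$, this $\Gamma$-probability is at most $\eta$ and $w$ has a name. Fix a dictionary with these two properties.

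Draw a codebook from $\Gamma$ and replace each codeword by a name, or by any index if it has none. This gives a random set $C\subseteq[L]$ with $|C|\le N$ and
\begin{equation*}
\E\Big[\min_{j\in C}a_j(w')\Big]\le D+3\eta\qquad\text{for all }w'\in\W.
\end{equation*}
By \eqref{eq:triangle}, $\E[\min_{j\in C}r_{ij}]\le a_i(w')+D+3\eta$ for all $i$ and $w'$. Averaging over $w'=\Phi_i(T)$ yields
\begin{equation*}
\E\Big[\min_{j\in C}r_{ij}\Big]-r_{ii}\le D+3\eta\qquad\text{for all }i\in[L].
\end{equation*}
Take $J$ independent copies of $C$. Since $Le^{-2J\eta^2}<1$, Hoeffding's inequality and a union bound over $i$ show that some plan has value at most $D+4\eta$.

\textbf{The devices select the same plan.} Let $\mathbf C^*$ maximize $G_{\mathbf C}-\beta v(\mathbf C)$. It equals $\mathbf C$ with probability $q_{\mathbf C}\propto e^{-\beta v(\mathbf C)}$. Hence
\begin{equation}\label{eq:gibbs}
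\E[v(\mathbf C^*)]\le\min_{\mathbf C}v(\mathbf C)+\frac{\log2^{JL}}{\beta}\le D+5\eta.
\end{equation}
Lowering the score of $\mathbf C$ by $\eta$ shows that $\mathbf C$ wins by more than $\eta$ with probability
\begin{equation*}
\frac{q_{\mathbf C}e^{-\eta}}{q_{\mathbf C}e^{-\eta}+1-q_{\mathbf C}}\ge q_{\mathbf C}e^{-\eta}.
\end{equation*}
So the winning margin exceeds $\eta$ with probability at least $1-\eta$. Accurate estimates change each score by at most $2\beta\tau=\eta/2$. Thus, outside an event of probability $4\eta$, both devices select $\mathbf C^*$, and the server uses an index $j$ with
\begin{equation}\label{eq:index}
a_j(w)\le\min_{j'\in C^*_u}a_{j'}(w)+2\eta.
\end{equation}

\textbf{The distortion.} Let $i$ be a name of $w$. By \eqref{eq:triangle}, $r_{ii}\le2\eta$ and $a_j(w)\le\eta+r_{ij}$ for all $j$. Together with \eqref{eq:gibbs}, this gives
\begin{equation*}
\E\Big[\min_{j\in C^*_u}a_j(w)\Big]\le\eta+r_{ii}+\E[v(\mathbf C^*)]\le D+8\eta.
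\end{equation*}
The server's last $k$ inputs are fresh, so the conditional distortion given its index $j$ is $a_j(w)$. We add $2\eta$ from \eqref{eq:index} and $6\eta$ for the exceptional events. The distortion is therefore at most $D+16\eta=D+\epsilon$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:limits}}\label{pr:limits}
The hard distributions are mixtures over many \emph{levels}, as in lower bounds for private learning of thresholds \cite{bnsv,ablmm}. We arrange that what a decoder extracts from low levels is almost uncorrelated with what it extracts from high levels. The next lemma then gives a mixture from which it extracts almost nothing. For tuples $I,J\in[M]^k$, write $I<J$ if $\max I<\min J$.

\begin{lemma}\label{lem:hilbert}
Let $k\ge1$ and $\delta>0$, and let $M$ be large enough in terms of $k$ and $\delta$. Let $(F_I)_{I\in[M]^k}$ lie in the unit ball of a real Hilbert space, with $\langle F_I,F_J\rangle\le\delta^2$ whenever $I<J$. Then some nonempty $\Lambda\subseteq[M]$ satisfies
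\begin{equation*}
\Big\||\Lambda|^{-k}\sum\nolimits_{I\in\Lambda^k}F_I\Big\|<2\delta.
\end{equation*}
\end{lemma}

The lemma is proved in Appendix~\ref{app:hilbert}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:limits}]
Put $k=m+1$. In both parts we construct a random parameter $\theta$, laws $P_{\theta,1},\ldots,P_{\theta,M}$ on $\X\times\{\pm1\}$, and a map $\sigma$ on the parameter space. For $\phi\colon\X^k\to\{\pm1\}$ and $I\in[M]^k$, define
\begin{align*}
\phi_I(\theta)&\coloneqq\E\big[Y_1\,\phi(X_1,\ldots,X_k)\big],\\
F_I(\theta)&\coloneqq\tfrac12\big(\phi_I(\theta)-\phi_I(\sigma\theta)\big).
\end{align*}
Here the pairs $(X_t,Y_t)\sim P_{\theta,I_t}$ are independent. Suppose that for a fixed $\zeta\ge0$, every $\delta\in(0,1/2)$ and all large $M$, the construction can be made to satisfy three conditions.
\begin{itemize}
\item[\textbf{a)}] With probability at least $1-\delta$ over $\theta$, some $w$ satisfies $Y=f(X,w)$ almost surely under every $P_{\theta,i}$.
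\item[\textbf{b)}] For all $\theta$ and $i$, the law of $(X,-Y)$ under $P_{\sigma\theta,i}$ is within $\zeta$ of $P_{\theta,i}$ in total variation.
\item[\textbf{c)}] For every $\phi$ and all $I<J$, $\E_\theta[F_IF_J]\le\delta^2$.
\end{itemize}
We claim that then
\begin{equation}\label{eq:reduction}
\err(N,m)\ge(1-k\zeta)/2.
\end{equation}

Fix $N$ decoding maps, and take $\theta$ independent of $\U$. Regard $F_I$ as a function of $(\theta,\U,j)$, where the message $j$ is uniform on $[N]$ and $\phi$ is the $j$th map. Apply Lemma~\ref{lem:hilbert} in the corresponding $L^2$ space. Let $\bar F_j$ be the resulting average of $F_I$ over $I\in\Lambda^k$ for message $j$. Then
\begin{equation*}
\E_{\theta,\U}\Big[\max_j|\bar F_j|\Big]\le\Big(\E_{\theta,\U}\sum\nolimits_j\bar F_j^2\Big)^{1/2}\le2\sqrt N\delta.
\end{equation*}
Hence some $\theta$ with the property in a) has $\E_{\U}[\max_j|\bar F_j|]\le4\sqrt N\delta$.

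Draw the data from $|\Lambda|^{-1}\sum_{i\in\Lambda}P_{\theta,i}$. For message $j$, the correlation between the prediction and the label is the average of $\phi_I(\theta)$ over $\Lambda^k$. Condition b) gives $|\phi_I(\theta)+\phi_I(\sigma\theta)|\le2k\zeta$. So this correlation is at most $\bar F_j+k\zeta$. The expected error of the best message is thus at least $(1-k\zeta-4\sqrt N\delta)/2$. Letting $\delta\to0$ proves \eqref{eq:reduction}.

\textbf{Part i.} Let $V=2^R-1$, and let $Q$ and $H$ be large. Take $\theta=(a,b,c)$ uniform on $[0,H]^2\times[0,H^2]$. For every $\theta\in\R^3$, let $P_{\theta,i}$ be the law of
\begin{equation*}
X=(a+\xi,\ c+b\xi+\omega+z),\qquad Y=(-1)^\omega.
\end{equation*}
Here $\xi$, $\omega$ and $z$ are independent and uniform on $[0,Q^{2i}]$, $[V]$ and $(-1/2,1/2)$, respectively. The data thus fill $V$ parallel stripes with alternating labels, and the level sets the length of the stripes. Let $\sigma(a,b,c)=(a,b,c+1)$. This shifts the stripes by one, so b) holds with $\zeta=1/V$.

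For a), we use the sawtooth construction of \cite{telgarsky}. The tent map $\Theta(u)=2u_+-4(u-1/2)_+$ needs one layer of two units. On $[0,1]$, its $R$-fold iterate $\Theta^{\circ R}$ equals $0$ at even multiples of $2^{-R}$, equals $1$ at odd multiples, and is linear in between. The affine function
\begin{equation*}
u(x)=2^{-R}\big(x_2-c-b(x_1-a)\big)
\end{equation*}
takes the value $2^{-R}(\omega+z)$ at $X$. Hence $Y=\sign(1/2-\Theta^{\circ R}(u(X)))$, which is a network of the required form.

It remains to prove c). We use a commutator argument of the kind behind Mautner's lemma \cite{mautner}. Define the maps that slide and tilt the stripes,
\begin{align*}
A_\alpha(a,b,c)&=(a+\alpha,\ b,\ c+b\alpha),\\
B_\gamma(a,b,c)&=(a,\ b+\gamma,\ c).
\end{align*}
Both commute with $\sigma$. Direct computation gives $A_\alpha A_{\alpha'}=A_{\alpha+\alpha'}$ and
\begin{equation}\label{eq:commutator}
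A_\alpha B_{1/\alpha}=B_{1/\alpha}\,\sigma A_\alpha.
\end{equation}
Both maps preserve volume. For fixed $\alpha$ and $\gamma$, they move each coordinate by a vanishing fraction of its range as $H\to\infty$. So they change the law of $\theta$ by $o(1)$ in total variation. Only finitely many values of $\alpha$ and $\gamma$ occur below, and hence all $o(1)$ terms are uniform in $\phi$, $I$ and $J$.

Applying $A_\alpha$ amounts to shifting $\xi$ by $\alpha$. Applying $B_\gamma$ amounts to shifting $z$ by $\gamma\xi$, with $(\xi,\omega)$ unchanged. Therefore, for $\alpha,\gamma\ge0$ and all $\theta$,
\begin{align*}
d_{\rm TV}(P_{A_\alpha\theta,i},P_{\theta,i})&\le\alpha Q^{-2i},\\
d_{\rm TV}(P_{B_\gamma\theta,i},P_{\theta,i})&\le\gamma Q^{2i}.
\end{align*}
Let $I<J$, put $\alpha=Q^{2\max I+1}$, and let $h$ be a positive integer. For every $r\in[h]$ we get
\begin{align}
\|\phi_I\circ B_{1/(r\alpha)}-\phi_I\|_\infty&\le2k/Q,\label{eq:tilt}\\
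\|\phi_J\circ A_{r\alpha}-\phi_J\|_\infty&\le2kh/Q.\label{eq:slide}
\end{align}
The same bounds hold for $F_I$ and $F_J$, because $\sigma$ commutes with both maps.

Write $A=A_{r\alpha}$ and $B=B_{1/(r\alpha)}$. Substituting $B\theta$ for $\theta$ and using \eqref{eq:commutator},
\begin{equation*}
\E[\phi_I(A\theta)F_I(\theta)]=\E[\phi_I(B\sigma A\theta)F_I(B\theta)]+o(1).
\end{equation*}
By \eqref{eq:tilt}, deleting the two occurrences of $B$ changes the right side by at most $4k/Q$. By the definition of $F_I$, it follows that
\begin{equation*}
\big|\E[F_I(A_{r\alpha}\theta)F_I(\theta)]\big|\le2k/Q+o(1),\qquad r\in[h].
\end{equation*}
So the translates of $F_I$ are nearly orthogonal. Their average $\tilde F=h^{-1}\sum_{r\in[h]}F_I\circ A_{r\alpha}$ satisfies
\begin{equation*}
\E[\tilde F^2]\le1/h+2k/Q+o(1).
\end{equation*}
On the other hand, $F_J$ is nearly invariant under these translations. Substitute $A_{r\alpha}\theta$ for $\theta$, use \eqref{eq:slide}, and average over $r$. This gives
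\begin{align*}
\E[F_IF_J]&\le\E[\tilde FF_J]+2kh/Q+o(1)\\
&\le\sqrt{1/h+2k/Q}+2kh/Q+o(1).
\end{align*}
Choosing first $h$, then $Q$, then $H$ large enough proves c). Part i now follows from \eqref{eq:reduction}.

\textbf{Part ii.} For each prime $q\equiv1\pmod4$, there are connected non-bipartite $(q+1)$-regular graphs of arbitrarily large girth whose nontrivial adjacency eigenvalues are at most $2\sqrt q$ in absolute value \cite{lps}. For each $M\ge4$, choose such a graph $G_M$ with $q\ge M^3$ and girth above $2M$. The nontrivial eigenvalues of its random walk are at most $2M^{-3/2}\le1/M$ in absolute value.

Let $\X$ be the disjoint union of the vertex sets of these graphs. For each $M$ and each path in $G_M$ with at most $M$ vertices, include the classifier that equals $+1$ on the path and $-1$ elsewhere. Both $\X$ and this class are countable, so they can be indexed by integers.

Two adjacent vertices are shattered. Now suppose that three vertices lie on one of the paths. By the girth condition, the outer two are joined by only one path with at most $M$ vertices. So every path of the class that contains them also contains the middle one. Thus no triple is shattered, and the VC dimension is two.

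Let $(\xi_i)_{i\in[M]}$ and $(\xi'_i)_{i\in[M]}$ be independent stationary random walks on $G_M$. Put $\theta_i=(\xi_i,\xi'_i)$ and $\theta=(\theta_i)_{i\in[M]}$. Let $P_{\theta,i}$ be uniform on the two examples $(\xi_i,+1)$ and $(\xi'_i,-1)$. Let $\sigma$ exchange the two walks. Then b) holds with $\zeta=0$.

The first walk backtracks with probability at most $M/M^3$, and otherwise it is a path. The graph has more than $M^3$ vertices, so the walks share a vertex with probability at most $M^2/M^3$. If neither event occurs, the classifier of the first walk labels every example correctly. Hence a) holds once $2/M\le\delta$.

For c), note that $\sigma$ preserves the law of $\theta$, so every $F_I$ has mean zero. Let $I<J$ and $i=\max I$. Then $F_I$ depends only on $\theta_1,\ldots,\theta_i$, and $F_J$ only on $\theta_{i+1},\ldots,\theta_M$. By the Markov property,
\begin{equation*}
\E[F_IF_J]=\E\big[\E[F_I\mid\theta_i]\ \E[F_J\mid\theta_{i+1}]\big].
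\end{equation*}
Both factors have mean zero and are bounded by one. The transition matrix of $(\theta_i)$ is the tensor square of that of the walk. It is symmetric, and its norm on functions of mean zero is at most $1/M$. Hence $\E[F_IF_J]\le1/M$, which gives c) for $M\ge\delta^{-2}$. Part ii now follows from \eqref{eq:reduction}.
\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{lem:hilbert}}\label{app:hilbert}
We use iterated weak limits, following Kalton's treatment of interlacing graphs \cite{kalton}.

Suppose that the statement fails for arbitrarily large $M$. Pass to a subsequence of counterexamples along which every inner product $\langle F_I,F_J\rangle$ converges. The limits form a positive semidefinite kernel. We thus obtain vectors $(F_I)_{I\in\mathbb N^k}$ in the unit ball of a Hilbert space that satisfy the hypothesis. Their average over $\Lambda^k$ has norm at least $2\delta$ for every finite nonempty $\Lambda$.

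For a set $A\subset\mathbb N$ of size $k$, let $G_A$ be the average of $F_I$ over the $k!$ orderings $I$ of $A$. Fix a free ultrafilter on $\mathbb N$. For $|A|<k$, define by downward induction
\begin{equation*}
G_A\coloneqq\lim_b G_{A\cup\{b\}},
\end{equation*}
where the limit is a weak limit along the ultrafilter. It exists because the unit ball is weakly compact.

For sets of size $k$ with $\max A<\min B$, we have $\langle G_A,G_B\rangle\le\delta^2$. Take limits in the elements of $B$, from the largest to the smallest, and then in those of $A$. This gives $\|G_\emptyset\|\le\delta$.

For $1\le|A|\le k$, put $\Delta_A=G_A-G_{A\setminus\{\max A\}}$. Then $\|\Delta_A\|\le2$. Also, for each $A$ with $|A|<k$, the vectors $\Delta_{A\cup\{b\}}$ tend weakly to zero along the ultrafilter. Given $h\ge k$, we can therefore choose a set $\Lambda$ of $h$ integers, in increasing order, such that
\begin{equation*}
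|\langle\Delta_A,\Delta_B\rangle|\le1/h
\end{equation*}
for all nonempty $A,B\subseteq\Lambda$ of size at most $k$ with $\max A\ne\max B$. Indeed, each new element must meet finitely many conditions, and each condition holds on a set of the ultrafilter.

Let $A$ and $B$ be independent uniform $k$-subsets of $\Lambda$. Let $A_r$ and $B_r$ be the sets of their $r$ smallest elements. Since $\Prob(\max A_r=\max B_r)\le k/h$,
\begin{equation*}
\|\E[\Delta_{A_r}]\|^2=\E\langle\Delta_{A_r},\Delta_{B_r}\rangle\le(1+4k)/h.
\end{equation*}
Moreover, $G_A=G_\emptyset+\sum_{r\in[k]}\Delta_{A_r}$. A uniform $I\in\Lambda^k$ has a repeated entry with probability at most $k^2/(2h)$, so $\|\E[F_I]-\E[G_A]\|\le k^2/h$. Altogether,
\begin{equation*}
\|\E[F_I]\|\le\delta+k\sqrt{(1+4k)/h}+k^2/h.
\end{equation*}
For large $h$ this is less than $2\delta$, which is a contradiction. \hfill\IEEEQED

\end{document}
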